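# Truthfulness Limits Function Approximation in Learning Dynamic Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who learns a dynamic mechanism from agents' reports wants high welfare, and wants honest reporting to be nearly optimal for each agent whatever the others report. For linear Markov decision processes (MDPs), Qiu et al. (2022) bound both the welfare regret and the gain from misreporting by $\tilde O(T^{2/3})$ over $T$ rounds. Their lower bound concerns only the recovery of Vickrey–Clarke–Groves (VCG) prices. Without that requirement, $\tilde O(\sqrt T)$ is attainable in tabular MDPs. We show that this improvement is impossible under linear function approximation, for every payment rule, because a false report need not be linear in the features. With $A$ actions and $O(\log A)$ features, the optimal rate is $\tilde\Theta(\min\{\sqrt{AT},T^{2/3}\})$. Four features already force $\tilde\Omega(T^{4/7})$, and for high-probability guarantees a fixed environment with 17 features forces $\tilde\Omega(T^{2/3})$. We also give a mechanism for all linear MDPs that matches this last bound along the whole trade-off between welfare and truthfulness.

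## 1 Introduction

Learning a mechanism combines a statistical model with an incentive guarantee. Qiu et al. (2022) developed this combination for episodic linear MDPs, in which a seller takes actions and agents report the rewards they experience. The model says that rewards are linear in known features. The guarantee says that no agent gains much by lying, regardless of whether the others tell the truth.

Their algorithm, VCG-LinMDP, comes with $\tilde O(T^{2/3})$ bounds on efficiency and truthfulness. They also prove that $T^{2/3}$ is necessary if the seller's and the agents' utilities must track their VCG values. This leaves open whether efficiency and truthfulness themselves can be improved. In tabular MDPs they can: the seller runs a no-regret learner and pays each agent the others' reported rewards, and both bounds become $\tilde O(\sqrt T)$. Since linear MDPs also admit $\tilde O(\sqrt T)$ regret, one might expect the same there.

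The obstacle is that linearity constrains true rewards but does not constrain lies. A low-regret learner samples mostly near the apparent optimum and extrapolates to the other actions. If one agent's report is slightly nonlinear, the result of this extrapolation depends on where the learner samples, and a second agent can steer that choice. We prove that no allocation rule and no payments can remove the resulting incentive.

We make three contributions.

1. We construct low-dimensional environments in which a truthful mechanism cannot beat the rate $\sqrt{AT}$ obtained by ignoring the features. This holds even when both guarantees are required only in expectation.
2. For high-probability guarantees, we show in a fixed 17-dimensional environment that the welfare regret $\delta_{\rm eff}$ and the gain from misreporting $\delta_{\rm tr}$ satisfy $\sqrt{\delta_{\rm eff}}\,(\delta_{\rm eff}+\delta_{\rm tr})=\tilde\Omega(T)$. So the exponent $2/3$ cannot be lowered, even if VCG prices, individual rationality and budget constraints are all abandoned.
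3. We match this trade-off in every linear MDP. This requires changing VCG-LinMDP, which we show can be manipulated for a gain of $\Omega(T)$ when another agent's report is nonlinear.

### 1.1 Related Works

Kandasamy et al. (2023) introduced VCG learning from bandit feedback. Qiu et al. (2022) extended it to linear MDPs, and Leon and Etesami (2025) to average-reward MDPs. The $\Omega(T^{2/3})$ lower bounds of the first two papers assume truthful agents and come from estimating prices. Ours concern incentives and place no condition on prices.

In pay-per-click auctions, Devanur and Kakade (2009) and Babaioff, Sharma and Slivkins (2014) prove $T^{2/3}$ lower bounds for deterministic mechanisms that are exactly truthful for every click realization. Randomization restores $\tilde O(\sqrt T)$ welfare regret there (Babaioff, Kleinberg and Slivkins, 2015). Chen, Feng and Zhao (2026) obtain a trade-off similar in shape to ours for procurement mechanisms whose payments are learned in bid-independent rounds and then frozen. Our bounds cover all randomized, adaptive and approximately truthful mechanisms.

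Our proofs use cyclic monotonicity (Rochet, 1987), which Babaioff, Kleinberg and Slivkins (2013) applied to multi-parameter bandit mechanisms. They also use a discrete form of the envelope argument of Holmström (1979). Hiding a good outcome so as to break monotonicity is an idea from black-box impossibility results (Chawla, Immorlica and Lucier, 2012). Ghosh, Chowdhury and Gopalan (2017) perturb one arm of a linear bandit to force large regret on the perturbed instance. We require low regret only on exactly linear instances. Finally, our separation is a statistical analogue of the gap between ex-post and dominant-strategy implementation in communication complexity (Dobzinski, Ron and Vondrák, 2022).

## 2 Problem Setup

We use the model of Qiu et al. (2022), with all rewards in $[0,1]$. A seller, indexed by $0$, acts in an episodic MDP with horizon $H$ and a fixed initial state. There are $n$ agents, and participant $i$ has mean reward function $r_i=(r_{i,h})_{h\le H}$. Write $V^\pi(r)$ for the value of policy $\pi$ under reward $r$, and set
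$$V^*(r)=\max_\pi V^\pi(r),\qquad R=\sum_{i=0}^n r_i,\qquad R^{-i}=R-r_i .$$

**Linear MDP.** A known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ satisfies $\|\phi\|\le1$ and $\mathcal P_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle$, where $\|\mu_h(\mathcal S)\|\le\sqrt d$. Define the closed convex set
$$\mathcal C=\{\theta:\|\theta\|\le\sqrt d,\ \ 0\le\langle\phi(x,a),\theta\rangle\le1\text{ for all }x,a\}.$$
A reward function $r$ is *linear* if $r_h=\langle\phi,\theta_h\rangle$ with $\theta_h\in\mathcal C$ for each $h$. All true rewards are linear. Maxima over actions are assumed to be attained.

**Reports and mechanisms.** A *report* of agent $i$ assigns a distribution on $[0,1]$ to each $(h,x,a)$, and she submits an independent draw at each visit. Its mean $\tilde r_i$ need not be linear. She is *truthful* if she reports according to her reward distribution. The seller is always truthful.

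In each round $t\le T$, a mechanism chooses a policy $\pi^t$ from the history, possibly at random, and sets prices $p_{it}$. In our lower bounds, prices may be arbitrary real functions of the entire transcript. Utility and welfare regret are
$$U_{iT}=\sum_{t=1}^T\big(V^{\pi^t}(r_i)-p_{it}\big),\qquad \mathrm{Reg}^W_T=\sum_{t=1}^T\big(V^*(R)-V^{\pi^t}(R)\big).$$
Agent $i$'s VCG utility is $u_{i*}=V^*(R)-V^*(R^{-i})$. Her regret is $\mathrm{Reg}_{iT}=Tu_{i*}-U_{iT}$, and the seller's is $\mathrm{Reg}_{0T}=\mathrm{Reg}^W_T-\sum_{i\ge1}\mathrm{Reg}_{iT}$.

**Desiderata.** A mechanism has the following properties if the stated inequality holds for all linear true rewards.

1. It is *$\delta$-efficient* if $\mathrm{Reg}^W_T\le\delta$ when all agents are truthful.
2. It is *$\delta$-truthful* if $\tilde U_{iT}-U_{iT}\le\delta$ for every agent $i$, every misreport of hers, and all fixed reports of the others. Here $\tilde U_{iT}$ and $U_{iT}$ are her utilities under the misreport and under the truth.
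3. It is *$\delta$-individually rational* if a truthful agent has $U_{iT}\ge-\delta$ for all reports of the others.

A property holds *in expectation* if its inequality holds for the expected values. It holds *with confidence $1-\alpha$* if each instance of the inequality fails with probability at most $\alpha$.

High-probability truthfulness compares runs under different reports of agent $i$, so these runs are taken to be defined on one probability space. Our lower bound allows any joint law, including independent runs. Our upper bound uses common random numbers. If $|p_{it}|\le P$ and $\alpha\le1/T$, each high-probability guarantee implies the one in expectation, up to an additive $O(P+nH)$.

Throughout, $T\ge2$, all tolerances $\delta$ are at least $1$, and
$$\ell=\lceil\log_2T\rceil+1 .$$
The notation $\tilde O$ hides logarithms and polynomial factors in $n,d,H$, while $\tilde\Omega$ hides only logarithms.

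## 3 Algorithm

Our mechanism keeps the two phases of VCG-LinMDP and adds two safeguards. It replaces each report by a valid linear reward, which is then frozen for pricing. It also stops adapting if later reports lead it too far from the optimum of these frozen rewards. For a reward function $g$, let $g[t]=\sum_h g_h(x_h^t,a_h^t)$ be its sum along the trajectory of round $t$.

**Algorithm 1 (Guarded-VCG).** The inputs are an exploration length $K\le T$ and a budget $B$, which is specified in Appendix D.

1. *Exploration.* For $K$ rounds, run the reward-free exploration of Wang et al. (2020). Charge nothing and record all reports. Let $\Lambda_h=I+\sum_{t\le K}\phi(x_h^t,a_h^t)\phi(x_h^t,a_h^t)^\top$.
2. *Projection.* For each participant $j$ and step $h$, fit her reports by ridge regression with parameter $1$. Project the coefficient vector onto $\mathcal C$ in the norm $\|\cdot\|_{\Lambda_h}$. Call the resulting rewards $\hat r_j$, and their sums $\hat R$ and $\hat R^{-i}$.
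3. *Planning.* Use the planner of Wang et al. to compute a policy $\hat\pi$ and a value estimate $F$ for $\hat R$, and a value estimate $F^{-i}$ for each $\hat R^{-i}$.
4. *Exploitation.* From round $K+1$, run a fresh copy of LSVI-UCB (Jin et al., 2020) on the sum of the reports. Track $D_t=\sum_{K<s\le t}(F-\hat R[s])$. Once $D_t>B$, play $\hat\pi$ in all remaining rounds. In every round $t>K$, charge $p_{it}=F^{-i}-\hat R^{-i}[t]$.

Sums of rewards are divided by $n+1$ before being passed to a subroutine, and the returned values are scaled back.

## 4 Main Results

We state the upper bounds first. The first is a standard consequence of the payments of Groves (1973) and serves as a benchmark.

**Proposition 4.1.**
(a) If all reports are required to be linear, some mechanism is $\tilde O(\sqrt T)$-efficient and $\tilde O(\sqrt T)$-truthful with confidence $1-\alpha$. In a tabular MDP, every report is linear.
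(b) With one state, $H=1$ and $A$ actions, some mechanism is $\tilde O(\sqrt{AT})$-efficient and $\tilde O(\sqrt{AT})$-truthful in expectation, for arbitrary reports.

**Theorem 4.2.** In every linear MDP, for arbitrary reports and with confidence $1-\alpha$, Algorithm 1 is

1. $\tilde O(K+\sqrt T)$-efficient;
2. $\tilde O(K+T/\sqrt K)$-truthful and $\tilde O(K+T/\sqrt K)$-individually rational.

If all agents are truthful, then also $|\mathrm{Reg}_{iT}|=\tilde O(K+T/\sqrt K)$ for $0\le i\le n$.

Taking $K=\lceil T^{2/3}\rceil$ makes all these bounds $\tilde O(T^{2/3})$. A seller can therefore either ignore the features or accept the exponent $2/3$. Our lower bounds show that she cannot do better in general. They use one state, $H=1$ and $n=2$, and extend to larger $n$ and $H$ by adding agents and steps with zero reward.

**Theorem 4.3.** Let $d\ge4$, and let $N$ be an integer with $1\le N\le T^{(d-3)/(3d-5)}$. There is an environment with $d$ features and $N+1$ actions in which every mechanism that is $\delta$-efficient and $\delta$-truthful in expectation has
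$$\delta\ \ge\ \frac{\sqrt{NT}}{1792\,\ell^{3/2}} .$$

By Proposition 4.1(b), this is tight in that environment up to logarithms. The largest admissible $N$ gives $\delta=\tilde\Omega(T^{(2d-4)/(3d-5)})$. The exponent equals $4/7$ at $d=4$ and increases to $2/3$.

**Corollary 4.4.** Let $A\ge2$ and $T\ge16$. Consider single-state environments with $H=1$, $n=2$, at most $A$ actions and $d=3+\lceil\log_2A\rceil$. The least $\delta$ for which $\delta$-efficiency and $\delta$-truthfulness in expectation are attainable in all of them is $\min\{\sqrt{AT},T^{2/3}\}$, up to factors polylogarithmic in $AT$.

Qiu et al. state their guarantees with high probability. In that form, a constant number of features forces the full exponent.

**Theorem 4.5.** There is an environment with $d=17$, independent of $T$, with the following property. If $\alpha\le1/(4\ell)$, every mechanism that is $\delta_{\rm eff}$-efficient and $\delta_{\rm tr}$-truthful with confidence $1-\alpha$ satisfies
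$$\sqrt{\delta_{\rm eff}}\,\big(\delta_{\rm eff}+\delta_{\rm tr}\big)\ \ge\ \frac{T}{54\,\ell^2}.$$
In particular, $\max\{\delta_{\rm eff},\delta_{\rm tr}\}=\Omega(T^{2/3}/\log^{4/3}T)$.

Theorems 4.2 and 4.5 determine the trade-off up to logarithms. For $1/2\le c<2/3$, the least gain from misreporting that is compatible with welfare regret $\tilde O(T^c)$ is $\tilde\Theta(T^{1-c/2})$. For example, a mechanism with $\tilde O(\sqrt T)$ welfare regret must allow a gain of $\tilde\Omega(T^{3/4})$.

**Further discussion.** The definitions of Qiu et al. place no linearity condition on misreports, but their concentration argument treats reported rewards as linear. If linearity is imposed, Proposition 4.1(a) improves their efficiency and truthfulness rates to $\sqrt T$, at the cost of subsidies. If it is not imposed, the exponent $2/3$ is optimal, but their algorithm needs a repair such as Algorithm 1.

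**Proposition 4.6.** There is an environment with four actions and $d=3$ in which, for a fixed nonlinear report of agent 2, agent 1 gains $(0.1-o(1))T$ by misreporting to the explore-then-commit version of VCG-LinMDP, tuned as in Theorem 4.1 of Qiu et al. (2022).

## 5 Proof Sketch

Both lower bounds use an outside option and many variants of a project. Agent 1 is either *picky*, accepting only variants near some $u$, or *flexible*, accepting a large set of variants that contains $u$. Agent 2 reports a small bonus $2\eta$ on a set $Z$ of variants.

**Two views of one report.** An efficient mechanism rarely plays variants that agent 1 dislikes. We choose $Z$ so that the picky type's run sees the bonus on almost every variant it tries, while a flexible type's run almost never sees it. Each run is then hard to distinguish from a truthful linear instance. Efficiency forces the project in the picky run and the outside option in the flexible runs.

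**A profitable cycle.** The picky type thus receives the project, while a flexible type who values every variant more does not. We join these types by a cycle of $\ell$ misreports. Payments cancel around the cycle, and the total gain is about $\eta T-\ell\delta_{\rm eff}$ (Lemma A.1).

**Choice of $Z$.** For Theorem 4.3, $Z=\{u\}$ is one point of a spherical packing. For Theorem 4.5, the variants are unit vectors in $\mathbb C^4$, and the flexible type accepts a random hyperplane through $u$. There we choose $Z$ so that, in each run, the probability that an action exposes the nonlinearity is at most a constant times its regret (Lemma C.1). A mechanism with regret $\delta_{\rm eff}$ then collects $O(\delta_{\rm eff})$ informative samples, so we can take $\eta$ of order $\delta_{\rm eff}^{-1/2}$, up to a logarithm.

Complete proofs are in the appendices.

## 6 Conclusion

Under linear function approximation, the $T^{2/3}$ rate for learning dynamic mechanisms is forced by efficiency and truthfulness alone. The cause is the requirement that honesty remain safe against reports outside the model, an issue that does not arise in tabular MDPs. We have not optimized the factors in $n$, $d$ and $H$. It also remains open whether a constant dimension forces the full exponent $2/3$ when truthfulness is required only in expectation.

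## Appendix A: Preliminaries for the Lower Bounds

There is one state, $H=1$ and $r_0=0$. The action set is $\mathcal A=\{o\}\cup\mathcal B$. Fix $\eta\in(0,1/8]$ and functions $\gamma,\gamma':\mathcal B\to[0,1]$ with
$$\gamma\le\gamma',\qquad \min_{\mathcal B}\gamma'=0 .$$
Let $m=\ell-1$ and $s_j=2^{-j-1}$ for $1\le j\le m$. Thus $s_1=1/4$ and $s_m\le1/(2T)$.

Agent 1 has $\ell$ types $g_0,\dots,g_m$, with noiseless rewards and reports. Every type has $g_j(o)=1/2$. For $b\in\mathcal B$,
$$g_0(b)=\tfrac12-\eta-\tfrac14\gamma'(b),\qquad g_j(b)=\tfrac12-s_j-\tfrac14\gamma(b)\quad(1\le j\le m).$$
For $Z\subseteq\mathcal B$, let $f_Z$ be the Bernoulli report of agent 2 with mean $\frac12+2\eta\mathbf 1\{a\in Z\}$. In both environments below, all the $g_j$ and the two reports $f_\emptyset$ and $f_{\mathcal B}$ are linear.

Fix $Z$. *Run $j$* is the run under the reports $(g_j,f_Z)$. Let $P_j^Z$ be its law, and let $X_j$ be the number of its rounds with an action in $\mathcal B$. Let $\Gamma_j$ be the gain of type $g_j$ from reporting $g_{j+1}$, with indices modulo $\ell$.

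**Lemma A.1.** For every payment rule and every realization of the $\ell$ runs,
$$\sum_{j=0}^m\Gamma_j\ \ge\ \eta X_0-\frac12-\sum_{j=1}^m s_jX_j .$$

*Proof.* Let $a_t^j$ be the actions of run $j$. The payment of each run appears in $\sum_j\Gamma_j$ once with each sign, so
$$\sum_j\Gamma_j=\sum_j\sum_t\big(g_j(a_t^{j+1})-g_j(a_t^j)\big)=\sum_j\sum_t(g_{j-1}-g_j)(a_t^j).$$
Each difference vanishes at $o$. On $\mathcal B$,
$$g_m-g_0=\eta-s_m+\tfrac14(\gamma'-\gamma)\ge\eta-\tfrac1{2T},$$
$$g_0-g_1=\tfrac14-\eta-\tfrac14(\gamma'-\gamma)\ge-\eta\ge-s_1,$$
and $g_{j-1}-g_j=-s_j$ for $2\le j\le m$. Summing these bounds proves the claim. ∎

We compare each run with a truthful linear instance. Put $Z_0=\mathcal B$ and $Z_j=\emptyset$ for $j\ge1$, and let $Q_j=P_j^{Z_j}$. In the instance with true rewards $(g_j,f_{Z_j})$, the welfare regret of an action is
$$\Delta_0(o)=\eta,\quad\Delta_0(b)=\tfrac14\gamma'(b);\qquad\Delta_j(o)=0,\quad\Delta_j(b)=s_j+\tfrac14\gamma(b)\quad(j\ge1).$$
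The efficiency guarantee therefore applies to $\sum_t\Delta_j(a_t)$ under $Q_j$.

Given a budget $D$, call run $j$ *regular* if $\sum_{t\le T}\Delta_j(a_t^j)\le D$. Regularity implies
$$\eta X_0\ge\eta T-D\quad(j=0),\qquad s_jX_j\le D\quad(j\ge1).\tag{1}$$
Let $\tau_j$ be the first round at which the running sum of $\Delta_j$ exceeds $D$, with $\tau_j=T+1$ if there is none. Then $\sum_{t<\tau_j}\Delta_j(a_t)\le D$ always. Define
$$L_j(Z)=\mathbb E_{Q_j}\,\#\{t<\tau_j:\ a_t\in Z\triangle Z_j\}.$$

**Lemma A.2.** For each $j$,
$$P_j^Z(\text{irregular})\le Q_j(\text{irregular})+4\eta\sqrt{L_j(Z)} .$$

*Proof.* Whether $t<\tau_j$ is determined before the report of round $t$ is drawn. Consider the stopped transcript, which consists of the mechanism's random seed and the reports in rounds $t<\tau_j$. It determines whether the run is regular.

The two report laws differ only at actions in $Z\triangle Z_j$. There they are Bernoulli with means $p,q\in[1/2,3/4]$ and $|p-q|=2\eta$, so their divergence is at most $(p-q)^2/(q(1-q))\le32\eta^2$. By the chain rule, $\mathrm{KL}(Q_j\,\|\,P_j^Z)\le32\eta^2L_j(Z)$ on the stopped transcript. Pinsker's inequality gives the claim. ∎

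## Appendix B: Proof of Theorem 4.3 and Corollary 4.4

**Environment.** Let $k=d-3$ and $w=N^{-1/k}$. A maximal $w$-separated subset of the unit ball of $\mathbb R^k$ is a $w$-cover, so by volume it has at least $w^{-k}=N$ points. Lift $N$ of them to the upper unit hemisphere in $\mathbb R^{k+1}$. This gives a $w$-separated set $\mathcal B$ of unit vectors. Define
$$\phi(o)=(1,0,0),\qquad\phi(b)=(0,1,b)/\sqrt2\ \in\mathbb R^{k+3}.$$
Choose $u\in\mathcal B$ uniformly at random, and set
$$\gamma=0,\qquad\gamma'(b)=\tfrac14\|b-u\|^2=\tfrac12(1-\langle b,u\rangle),\qquad Z=\{u\}.$$
The constant function $1$, which represents the transition kernel, has coefficient vector $(1,\sqrt2,0)$. The functions $g_j$, $f_\emptyset$ and $f_{\mathcal B}$ are affine on $\mathcal B$, with coefficient vectors of norm at most $\sqrt3$. Hence they are linear.

Put $\rho=\sqrt{N/T}$ and $\eta=\rho/(128\sqrt\ell)$. We may assume $\delta\le\sqrt{NT}$. The hypothesis on $N$ reads $N^{3+4/k}\le T$, so
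$$\delta\rho^2\le N^{3/2}T^{-1/2}\le w^2.\tag{2}$$

**Run 0.** Take $D=4\delta$. By Markov's inequality, $Q_0(\text{irregular})\le1/4$. Each $b\in\mathcal B\setminus\{u\}$ has $\Delta_0(b)\ge w^2/16$, so $L_0(Z)\le64\delta/w^2$. By (2),
$$4\eta\sqrt{L_0(Z)}\le32\eta/\rho\le1/4 .$$
Lemma A.2 shows that run 0 is regular with probability at least $1/2$. By (1), for every $u$,
$$\mathbb E[\eta X_0]\ge\tfrac12(\eta T-4\delta).\tag{3}$$

**Runs $j\ge1$.** The law $Q_j$ does not depend on $u$, and efficiency gives $s_j\mathbb E_{Q_j}X_j\le\delta$. Let $M=\lfloor T/N\rfloor$. Define $Y_u=X_j$ if $u$ is played at most $M$ times, and $Y_u=T$ otherwise. Then $X_j\le Y_u\le T$. At most $X_j/(M+1)$ actions of $\mathcal B$ are played more than $M$ times, and $(M+1)N\ge T$. Hence
$$\frac1N\sum_uY_u\le2X_j.\tag{4}$$

Draw agent 2's reports in advance, as one sequence for each action. Then $Y_u$ is determined by the seed, the sequences of the other actions, and the first $M$ entries of the sequence of $u$. Let $\mathcal L$ be the likelihood ratio of $P_j^{\{u\}}$ to $Q_j$ on these variables.

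Under $P_j^{\{u\}}$, $\ln\mathcal L$ is a sum of $M$ independent terms with values $\ln(1\pm4\eta)$. Each term has mean at most $16\eta^2$ and range at most $10\eta$. Since $M\eta^2\le1/(128^2\ell)$, the sum has mean at most $1/2$. Hoeffding's inequality gives
$$P_j^{\{u\}}(\mathcal L>e)\le\exp\Big(-\frac1{200M\eta^2}\Big)\le\frac1T .$$
Splitting on this event, the expectation of $X_j$ under $P_j^{\{u\}}$ is at most $e\,\mathbb E_{Q_j}Y_u+1$. Averaging over $u$ and using (4),
$$\mathbb E[s_jX_j]\le2e\delta+\tfrac14\le6\delta.\tag{5}$$

**Conclusion.** Truthfulness gives $\mathbb E\Gamma_j\le\delta$ for every $j$ and $u$. Lemma A.1, (3) and (5) now yield
$$\ell\delta\ge\tfrac12\eta T-2\delta-\tfrac12-6(\ell-1)\delta .$$
Since $\delta\ge1$, this gives $\delta\ge\eta T/(14\ell)=\sqrt{NT}/(1792\,\ell^{3/2})$. ∎

**Proof of Corollary 4.4.** Take $N=\min\{A-1,\lfloor(T/16)^{1/3}\rfloor\}$. Here $k\ge\log_2A$, so $N^{4/k}\le16$ and $N^{3+4/k}\le T$. Theorem 4.3 gives the lower bound. The upper bound follows from Proposition 4.1(b) and from Theorem 4.2 with $\alpha=1/T$, since the prices of Algorithm 1 are bounded by $(n+1)H$. ∎

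## Appendix C: Proof of Theorem 4.5

**Environment.** Let $\mathcal B$ be the unit sphere of $\mathbb C^4$. The $4\times4$ Hermitian matrices, with the trace inner product, form a real Euclidean space of dimension $16$. Define
$$\phi(o)=(1,0),\qquad\phi(b)=(0,bb^*)\in\mathbb R^{17}.$$
A coefficient vector $(c,S)$ with $c\in[0,1]$ and $0\preceq S\preceq I$ has norm at most $\sqrt5$ and belongs to $\mathcal C$. The vector $(1,I)$ represents the transition kernel.

Let $(u,v)$ be a uniformly random orthonormal pair in $\mathbb C^4$, and set
$$\gamma(b)=|\langle b,v\rangle|^2,\qquad\gamma'(b)=1-|\langle b,u\rangle|^2,\qquad Z=\{b:\gamma'(b)^2\le\gamma(b)\}.$$
Bessel's inequality gives $\gamma\le\gamma'$, and $\gamma'(u)=0$. Since $\gamma(b)=\langle bb^*,vv^*\rangle$ and $\gamma'(b)=\langle bb^*,I-uu^*\rangle$, all the $g_j$ are linear. So are $f_\emptyset$ and $f_{\mathcal B}$.

**Lemma C.1.** For every fixed $b\in\mathcal B$,
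$$\Pr(b\in Z\mid v)\le\gamma(b),\qquad\Pr(b\notin Z\mid u)\le2\gamma'(b).$$

*Proof.* The squared moduli of the coordinates of a uniform unit vector in $\mathbb C^3$ are uniform on the simplex. So one of them, $Y$, satisfies $\Pr(Y\ge y)=(1-y)^2$ for $y\in[0,1]$.

Given $v$, the vector $u$ is uniform on the unit sphere of $v^\perp$. Thus $|\langle b,u\rangle|^2=(1-\gamma(b))Y$ for a variable $Y$ with this law, and $\gamma'(b)\ge1-Y$. The event $b\in Z$ requires $Y\ge1-\sqrt{\gamma(b)}$, which has probability $\gamma(b)$.

Given $u$, the vector $v$ is uniform on the unit sphere of $u^\perp$, so likewise $\gamma(b)=\gamma'(b)Y$. The event $b\notin Z$ requires $Y<\gamma'(b)$, which has probability $1-(1-\gamma'(b))^2\le2\gamma'(b)$. ∎

**Counting informative samples.** Take $D=\delta_{\rm eff}$ and $\eta=1/(48\ell\sqrt D)$. For $j\ge1$, both $Q_j$ and $\tau_j$ depend on $(u,v)$ only through $v$. Fubini's theorem, Lemma C.1 and the inequality $\gamma\le4\Delta_j$ on $\mathcal B$ give
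$$\mathbb E_{u,v}L_j(Z)\le\mathbb E_v\,\mathbb E_{Q_j}\sum_{t<\tau_j:\ a_t\in\mathcal B}\gamma(a_t)\le4D .$$
Similarly, $Q_0$ and $\tau_0$ depend only on $u$, and $\gamma'=4\Delta_0$ on $\mathcal B$. Hence $\mathbb E_{u,v}L_0(Z)\le8D$.

We can therefore fix a pair $(u,v)$ with $\sum_jL_j(Z)\le8\ell D$. By Cauchy–Schwarz,
$$\sum_{j=0}^m4\eta\sqrt{L_j(Z)}\le4\eta\,\ell\sqrt{8D}\le\tfrac14 .$$

**Conclusion.** Let agent 2 report $f_Z$. Efficiency gives $Q_j(\text{irregular})\le\alpha$ for each $j$. By Lemma A.2, the probability that some run is irregular is at most $\ell\alpha+1/4$. By truthfulness, the probability that some $\Gamma_j$ exceeds $\delta_{\rm tr}$ is at most $\ell\alpha$.

These probabilities sum to at most $3/4$. So there is a realization in which every run is regular and every $\Gamma_j\le\delta_{\rm tr}$. For that realization, Lemma A.1 and (1) give
$$\ell\delta_{\rm tr}\ge\eta T-\ell\delta_{\rm eff}-\tfrac12 .$$
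Since $\ell(\delta_{\rm eff}+\delta_{\rm tr})\ge4$, we obtain $\frac98\ell(\delta_{\rm eff}+\delta_{\rm tr})\ge\eta T$. Substituting the value of $\eta$ proves the theorem. ∎

**Remark C.2.** The infinite action set is not essential. Lemma C.1 is pointwise in $b$, so $\mathcal B$ can be replaced by a finite subset on which $\min\gamma'\le1/T$ for every $u$. The sum $\sum_t\Delta_0(a_t)$ then exceeds the welfare regret by at most $1/4$. The proof goes through with $D=\delta_{\rm eff}+1/4$ and a different absolute constant.

## Appendix D: Proofs of the Upper Bounds

We use three published results. Each holds with probability at least $1-\alpha'$, and $\iota=\log(2dHT/\alpha')$.

* **(F1)** With linear rewards, LSVI-UCB has regret $O(\sqrt{d^3H^4T}\,\iota)$ over $T$ episodes (Jin et al., 2020, Theorem 3.1, in the form with bounded random rewards noted in their preliminaries).
* **(F2)** After $K$ episodes of reward-free exploration, $\sup_\pi\sum_h\mathbb E_\pi\|\phi(x_h,a_h)\|_{\Lambda_h^{-1}}\le\varepsilon_0$, where $\varepsilon_0=O(\sqrt{d^3H^6\iota/K})$. Simultaneously for all linear $r$, the planner returns a policy $\pi$ and a number $F\le H$ with $V^*(r)\le F\le V^\pi(r)+2\varepsilon_0$ (Wang et al., 2020, Lemmas 3.2 and 3.3 and the proof of Theorem 3.1).
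* **(F3)** The ridge estimate $\bar\theta$ of a linear reward with parameter $\theta$ satisfies $\|\bar\theta-\theta\|_{\Lambda_h}=O(\sqrt{d\iota})$ (Abbasi-Yadkori et al., 2011, Theorem 2).

### D.1 Proof of Proposition 4.1

For (a), run LSVI-UCB on the sum of the reports. Pay each agent the total reward reported by the other participants, and let $\tilde R^{-i}$ be its mean function. By Azuma's inequality, her utility under any report is
$$\sum_tV^{\pi^t}(r_i+\tilde R^{-i})\pm\tilde O(\sqrt T).$$
The sum is at most $TV^*(r_i+\tilde R^{-i})$. If she is truthful, (F1) shows that it is within $\tilde O(\sqrt T)$ of this maximum. Efficiency also follows from (F1).

For (b), use the same payments with UCB, whose expected regret is $\tilde O(\sqrt{AT})$ for arbitrary means (Lattimore and Szepesvári, 2020, Theorem 7.2), and take expectations. ∎

### D.2 Proof of Theorem 4.2

Projection onto $\mathcal C$ does not increase the $\Lambda_h$-distance to a point of $\mathcal C$. So (F3) also holds for the projected estimate of each truthful participant. Combining this with Cauchy–Schwarz, (F1), (F2), Azuma's inequality and a union bound gives deterministic numbers
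$$\varepsilon=\tilde O(K^{-1/2}),\qquad (n+1)H\le\xi=\tilde O(\sqrt T),$$
such that in any one run the following hold with probability at least $1-\alpha/2$.

1. Every truthful participant $j$ has $\sup_\pi|V^\pi(\hat r_j-r_j)|\le\varepsilon/(n+1)$.
2. Each of $|F-V^*(\hat R)|$, $|F^{-i}-V^*(\hat R^{-i})|$ and $V^*(\hat R)-V^{\hat\pi}(\hat R)$ is at most $\varepsilon$.
3. For all $t$ and all $g\in\{\hat R,\hat R^{-1},\dots,\hat R^{-n}\}$, we have $\big|\sum_{K<s\le t}(g[s]-V^{\pi^s}(g))\big|\le\xi$.
4. If all agents are truthful, the rounds played by LSVI-UCB have total welfare regret at most $\xi$.

Set $B=3\varepsilon T+2\xi$, and work on these events in the one or two runs under consideration.

**Efficiency.** Suppose all agents are truthful. While LSVI-UCB is running,
$$D_t\le\sum_{K<s\le t}\big(V^*(R)-V^{\pi^s}(R)\big)+3\varepsilon T+\xi\le B .$$
The switch to $\hat\pi$ therefore never occurs, and $\mathrm{Reg}_T^W\le(n+1)HK+\xi$.

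**Truthfulness.** Now let the reports be arbitrary. At the last round $t_0$ played by LSVI-UCB, $D_{t_0}\le B+(n+1)H\le B+\xi$. Items 2 and 3 then give
$$\sum_{t>K}\big(V^*(\hat R)-V^{\pi^t}(\hat R)\big)\le B+2\xi+\varepsilon T=4\varepsilon T+4\xi.\tag{6}$$
Define
$$U^\circ=(T-K)\big(V^*(r_i+\hat R^{-i})-F^{-i}\big).$$
Exploration ignores the reports, so $U^\circ$ is the same whatever agent $i$ reports.

By item 3, her utility after round $K$ is within $\xi$ of $\sum_{t>K}(V^{\pi^t}(r_i+\hat R^{-i})-F^{-i})$. Her utility during exploration lies in $[0,HK]$. Hence under any report,
$$\tilde U_{iT}\le U^\circ+HK+\xi.\tag{7}$$
If she is truthful, item 1 and (6) give
$$U_{iT}\ge U^\circ-6\varepsilon T-5\xi.\tag{8}$$
Her gain is thus at most $HK+6\varepsilon T+6\xi=\tilde O(K+T/\sqrt K)$.

**Individual rationality.** Since $r_i\ge0$, item 2 gives $U^\circ\ge-\varepsilon T$. By (8), $U_{iT}\ge-7\varepsilon T-5\xi$.

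**Agent and seller regret.** If all agents are truthful, items 1 and 2 give $|U^\circ-(T-K)u_{i*}|\le3\varepsilon T$. Also $0\le u_{i*}\le H$. Applying (7) to the truthful report, together with (8), bounds $|\mathrm{Reg}_{iT}|$ for $i\ge1$. The identity $\mathrm{Reg}_{0T}=\mathrm{Reg}^W_T-\sum_{i\ge1}\mathrm{Reg}_{iT}$ then bounds the seller's regret. ∎

## Appendix E: Proof of Proposition 4.6

Take one state, $H=1$, $n=2$, $r_0=0$ and $R_{\max}=1$. The actions are $z\in\{\pm1\}^2$, with $\phi(z)=(1,z_1,z_2)/\sqrt3$. All reports are noiseless.

In this environment VCG-LinMDP explores for $K=\tilde\Theta(T^{2/3})$ rounds by maximizing $\min\{2\beta\|\phi(z)\|_{\Lambda^{-1}},3\}$, where $\beta^2=O(\log T)$. It then plays the maximizer of its optimistic ridge estimate of welfare. It charges agent 1 the maximum of its estimate of agent 2's reward, minus that estimate at the chosen action. These estimates are truncated below at $0$.

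**Exploration is asymptotically uniform.** Let $N_z$ be the current count of action $z$, and put $y_z=1/(N_z+3/4)$ and $S=\sum_zy_z$. Since $\sum_z\phi(z)\phi(z)^\top=\frac43I$, we have $\Lambda=\sum_zy_z^{-1}\phi(z)\phi(z)^\top$. The only linear relation among the four features has coefficients $z_1z_2=\pm1$, which gives
$$\|\phi(z)\|^2_{\Lambda^{-1}}=y_z-y_z^2/S .$$
The difference of these values at $z$ and $z'$ is $(y_z-y_{z'})(1-(y_z+y_{z'})/S)$, which has the sign of $y_z-y_{z'}$.

So each round selects either a least-sampled action or an action at the cap $3$, and the latter has $N_z\le\beta^2$. All final counts are therefore $K/4+O(\log T)$. The bonuses tend to $0$, and each ridge fit converges to the orthogonal projection of the report onto the span of $1,z_1,z_2$.

**The manipulation.** Write $\sigma=z_1+z_2$. Agent 2 reports $0.8\cdot\mathbf 1\{z=(1,1)\}$, whose projection is $0.2+0.2\sigma$. Agent 1's true reward is $0.35-0.175\sigma$.

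If agent 1 is truthful, the fitted welfare tends to $0.55+0.025\sigma$. The mechanism plays $(1,1)$, where her value is $0$ and her price tends to $0$.

If she reports $0.5-0.25\sigma$, the fitted welfare tends to $0.7-0.05\sigma$. The mechanism plays $(-1,-1)$, where her value is $0.7$. Agent 2's fitted reward there tends to $-0.2$ and is truncated to $0$, so agent 1's price tends to $0.6$. She gains $0.1-o(1)$ in each of the $T-K$ exploitation rounds. ∎
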